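# The Likelihood Ratio and the Empirical BLUP in Gaussian Variance Component Models with Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

The best linear unbiased prediction (BLUP) in a mixed-effects model depends on variance components, which are usually replaced by their restricted maximum likelihood (REML) estimates. This article bounds the cost of that replacement in Gaussian models, with no condition on the design, the sample size, or the true values of the components. With $k$ nonnegative components, the log likelihood ratio statistic is at most an absolute constant times $k$, up to an exponential tail. Consequently, when the error variance $\sigma^2$ is known, the total mean square error of the REML empirical BLUP for the observed signal exceeds that of the BLUP by at most $Ck\sigma^2$. No predictor improves this order for all designs. Versions are given for misspecified covariances, for penalized selection of components, and, given enough residual degrees of freedom, for unknown $\sigma^2$. Both main bounds fail for an unstructured $2\times2$ covariance matrix.

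*AMS subject classifications:* 62J10, 62G05, 62H12.

*Key words and phrases:* nonparametric mixed-effects; empirical BLUP; REML; Wilks phenomenon; oracle inequality; metric entropy; deconvolution.

## 1. INTRODUCTION

Suppose that $n$ measurements of a function $f$ are available,

$$Y=Af+\sigma\varepsilon. \tag{1.1}$$

Here $A$ is a known linear mapping into $\mathbb R^n$ and $\varepsilon$ is standard normal. (A known error covariance can be removed by whitening.) The function has fixed and random parts,

$$f(t)=\sum_{i=1}^{p}\beta_i\phi_i(t)+Z(t), \tag{1.2}$$

where $Z$ is a centered Gaussian process independent of $\varepsilon$, and $AZ$ is a Gaussian vector.

Huang and Lu (2001) derived the BLUP for such nonparametric mixed-effects models. It requires the covariance of $Z$. They therefore proposed treating it as an oracle, from which nonlinear predictors are obtained by inserting estimated parameters. This raises the question of how close such a predictor comes to the oracle for a general $A$.

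We study the question for the variance component model

$$\operatorname{Cov}(Z(s),Z(t))=\sum_{j=1}^k\theta_j\mathscr W_j(s,t),\qquad \theta_j\ge0, \tag{1.3}$$

with known covariance kernels $\mathscr W_j$. It covers nested and crossed classifications, smoothing with several kernels, and wavelet expansions with level-dependent variances. The standard procedure inserts the REML estimate of $\theta$, which gives the empirical BLUP. Its mean square error has mainly been studied through approximations and asymptotic expansions under regularity conditions (Kackar and Harville, 1984; Prasad and Rao, 1990; Das, Jiang and Rao, 2004).

We prove that, when (1.3) holds and $\sigma$ is known, a global maximizer $\hat\theta$ of the restricted likelihood satisfies

$$E\|A\hat f_{\hat\theta}-Af\|^2\le E\|A\hat f_{BLUP}-Af\|^2+Ck\sigma^2, \tag{1.4}$$

where $C$ is an absolute constant. The components need not commute or be identifiable. The true parameter may lie on the boundary, and the likelihood may have many local maxima.

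Inequality (1.4) follows from a finite-sample Wilks bound: in every Gaussian variance component model, the log likelihood ratio statistic is $O(k)$. This cannot be explained by counting parameters. We exhibit a linear covariance model with three parameters in which both the statistic and the excess risk are of order $n$. What matters is that the covariances in (1.3) form a cone with $k$ generators.

Section 2 proves a covering lemma for such cones and then the likelihood ratio theorem. Section 3 derives (1.4), allowing (1.3) to be misspecified. Penalized REML is treated in Section 4, and unknown error variance in Section 5. Section 6 contains examples, including the counterexample just mentioned.

## 2. THE LIKELIHOOD RATIO THEOREM

**2.1. Preliminaries.** The following conventions are used.

- The letters $C,c$ denote positive absolute constants, which may change from line to line.
- The symbol $\preceq$ denotes the order of quadratic forms. Inequalities between vectors, and the maximum $\vee$, are coordinatewise.
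- The matrices $K_1,\dots,K_k$ are positive semidefinite, of any common size, and $S(\theta)=\sum_j\theta_jK_j$ for $\theta\ge0$. In this section we assume, without loss, that every $K_j\ne0$.
- For a symmetric matrix $M$, $\operatorname{ind}(M)$ is the number of its positive eigenvalues. This is the least codimension of a subspace on which the form $M$ is nonpositive.
- For positive definite $\Sigma,\Sigma'$, with $r_i$ the eigenvalues of $\Sigma^{-1}\Sigma'$, put
$$D(\Sigma,\Sigma')=\log\det\frac{\Sigma+\Sigma'}2-\frac12\log\det(\Sigma\Sigma')=\sum_i\log\cosh\Big(\frac12\log r_i\Big).$$
We use the theorem of Sra (2016) that $\sqrt D$ is a metric.
- The observation is $y\sim N(0,\Sigma_*)$, with $\Sigma_*$ positive definite. Twice the log likelihood ratio of $\Sigma$ against $\Sigma_*$ is
$$\ell(\Sigma)=y^T(\Sigma_*^{-1}-\Sigma^{-1})y-\log\det(\Sigma_*^{-1}\Sigma).$$
Thus $E\ell(\Sigma)=-2\,\mathrm{KL}(\Sigma_*,\Sigma)$, where KL is the Kullback–Leibler divergence between the corresponding normal laws.

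**2.2. A covering lemma.** We shall approximate $S(\theta)$ within a constant factor by a member of a short list. Rounding each $\theta_j$ separately does not give a short enough list. Instead we use the fact that $m$ exceptional eigenvalues can be accounted for by $O(m)$ components.

The first lemma adapts the barrier method of Batson, Spielman and Srivastava (2012). Related selection results appear in Avron and Boutsidis (2013) and de Carli Silva, Harvey and Sato (2016).

**Lemma 2.1.** *Let $m$ be an integer with $1\le m\le k/4$. Let $G_1,\dots,G_k$ be positive semidefinite matrices of size at most $m$ with sum $I$. Then some set $J$ with $|J|\le12m$ satisfies $\sum_{j\in J}G_j\succeq(m/k)I$.*

*Proof.* Start from $J=\emptyset$ and $l=-m/k$, and write $M=\sum_{j\in J}G_j$. In each of $12m$ steps we increase $l$ by $1/(6k)$ and add at most one index to $J$, preserving

$$M-lI\succ0,\qquad \operatorname{tr}(M-lI)^{-1}\le k. \tag{2.1}$$

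These conditions hold initially. At the end $l=m/k$, which proves the lemma.

Assume (2.1), and put $l'=l+1/(6k)\le m/k$ and $\Phi=(M-l'I)^{-1}$. Since $M-lI\succeq I/k$, we have $\Phi\succ0$ and $\operatorname{tr}\Phi\le2k$. The resolvent identity gives

$$\operatorname{tr}\Phi\le k+\frac{\operatorname{tr}\Phi^2}{6k}. \tag{2.2}$$

If $\operatorname{tr}\Phi\le k$, no index is added. Otherwise $\operatorname{tr}\Phi^2\ge(\operatorname{tr}\Phi)^2/m\ge(k/m)\operatorname{tr}\Phi$, and so

$$\sum_{j\notin J}\operatorname{tr}(\Phi^2G_j)=(1-l')\operatorname{tr}\Phi^2-\operatorname{tr}\Phi\ge\tfrac12\operatorname{tr}\Phi^2,\qquad \sum_{j\notin J}\{1+\operatorname{tr}(\Phi G_j)\}\le3k.$$

Hence some $j\notin J$ satisfies

$$\frac{\operatorname{tr}(\Phi^2G_j)}{1+\operatorname{tr}(\Phi G_j)}\ge\frac{\operatorname{tr}\Phi^2}{6k}.$$

For $N=\Phi^{1/2}G_j\Phi^{1/2}$ we have $(I+N)^{-1}\preceq I-N/(1+\operatorname{tr}N)$. Therefore $\operatorname{tr}\Phi-\operatorname{tr}(\Phi^{-1}+G_j)^{-1}$ is at least the left side of the last display. By (2.2), adding $j$ restores (2.1). Q.E.D.

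**Lemma 2.2.** *Let $B,U\succ0$, $\Lambda\ge1$ and $0<\mu\le\infty$, and put $a=\min(1,\mu/k)$. There is a list of at most*

$$\exp\{Ck\sqrt a\,\log(2+\log\Lambda)\}$$

*nonnegative vectors with the following property. Whenever*

$$S(\theta)\preceq U\preceq\Lambda(B+S(\theta)),\qquad \operatorname{ind}(S(\theta)-B)\le\mu,$$

*the list contains a vector $\theta'\le\theta$ with $S(\theta)\preceq(24/a)(B+S(\theta'))$.*

*Proof.* By a congruence we may take $B=I$. Write $S=S(\theta)$ and $S_J=\sum_{j\in J}\theta_jK_j$. We first find $J$ such that

$$|J|\le s:=\min(k,12ak),\qquad S\preceq(6/a)(I+S_J). \tag{2.3}$$

Let $m=\lfloor\mu\rfloor$. If $S\preceq I$, take $J=\emptyset$. If $m>k/12$, take all indices.

In the remaining case, $1\le m\le k/12$. Let $P$ be the spectral projection of $S$ for the eigenvalues exceeding one, and let $P^\perp=I-P$. Apply Lemma 2.1 on the range of $P$, after normalizing $PSP$ to the identity. It gives $|J|\le12m$ and $PS_JP\succeq(m/k)PSP$. Moreover,

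$$PS_JP\preceq2S_J+2P^\perp S_JP^\perp\preceq2(S_J+I).$$

Thus $S\preceq I+PSP\preceq(3k/m)(I+S_J)$. Since $m\ge ak/2$, this proves (2.3).

Next we round the selected coordinates. For each nonempty $J$, let $\Delta$ maximize $\sum_{j\in J}\log\Delta_j$ over the compact convex set

$$\Big\{\Delta\ge0:\ \sum_{j\in J}\Delta_jK_j\preceq U\Big\}.$$

This is a proportionally fair point in the sense of Kelly (1997). It depends on $\theta$ only through $J$. Since $(\theta_j)_{j\in J}$ is feasible, first-order optimality gives

$$\sum_{j\in J}\theta_j/\Delta_j\le|J|. \tag{2.4}$$

Put $h=12\Lambda/a$. If $j\notin J$ or $\theta_j<\Delta_j/h$, set $\theta'_j=0$ and $b_j=0$. Otherwise let $\theta'_j$ be the largest number of the form $2^{b_j-1}\Delta_j/h$, with $b_j\ge1$ an integer, that does not exceed $\theta_j$. Then

$$S_J\preceq2S(\theta')+U/h\preceq2S(\theta')+(a/12)(I+S).$$

Substitute this in (2.3) and absorb $S/2$ on the left. The result is $S\preceq(24/a)(I+S(\theta'))$.

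It remains to count. We have $2^{b_j}\le1+2h\theta_j/\Delta_j$. By (2.4) and concavity, $\sum_jb_j\le|J|L$ with $L=\log_2(1+2h)$. For a given $J$ there are therefore at most $\{e(1+L)\}^{|J|}$ vectors $(b_j)$. There are at most $(ek/s)^s$ sets $J$. The logarithm of the length of the list is at most

$$s\log(ek/s)+s\log\{e(1+L)\}\le Ck\sqrt a\,\log(2+\log\Lambda).$$

Q.E.D.

**Lemma 2.3.** *Let $B_0\succ0$ and $T\ge k$. There is a list of at most $\exp(C\sqrt{kT})$ nonnegative vectors with the following property. Whenever*

$$\operatorname{ind}(S(\theta)-e^{2^i}B_0)\le T2^{-i}\qquad\text{for all integers } i\ge0,$$

*the list contains a vector $\theta'\le\theta$ with $S(\theta)\preceq24e(B_0+S(\theta'))$.*

*Proof.* Let $i_*$ be the least integer with $2^{i_*}>T$. For $i=i_*,i_*-1,\dots,0$ we choose $\theta^{(i)}\le\theta$ so that

$$S(\theta)\preceq U_i:=24\cdot2^i\big(e^{2^i}B_0+S(\theta^{(i)})\big).$$

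At $i=i_*$ the index in the hypothesis is zero, so $\theta^{(i_*)}=0$ works. Given $\theta^{(i+1)}$, apply Lemma 2.2 with

$$B=e^{2^i}B_0,\qquad U=U_{i+1},\qquad\Lambda=48\cdot2^ie^{2^i},\qquad\mu=T2^{-i}.$$

Here $a\ge2^{-i}$, so the lemma supplies $\theta^{(i)}$. For each choice of $\theta^{(i+1)}$, the logarithm of the number of new choices is at most

$$C\sqrt{kT}\,2^{-i/2}(i+1). \tag{2.5}$$

These bounds sum to at most $C\sqrt{kT}$. Take $\theta'=\theta^{(0)}$. Q.E.D.

Lemma 2.3 controls large eigenvalues. The next lemma also controls small ones, near which a Gaussian likelihood can be very large.

**Lemma 2.4.** *For every $t\ge k$ there is a list of at most $\exp(C\sqrt{kt})$ positive definite matrices with the following property. If $S(\theta)\succ0$ and $D(I,S(\theta))\le t$, then $B\preceq S(\theta)\preceq CB$ for some $B$ in the list.*

*Proof.* Write $S=S(\theta)$ and $T=9t$. For $x\ge1$ we have $\log\cosh(x/2)\ge x/9$. Hence at most $T2^{-i}$ eigenvalues of $S$ lie outside $[e^{-2^i},e^{2^i}]$. We proceed in three steps, each with at most $\exp(C\sqrt{kT})$ choices.

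*Step I.* Lemma 2.3 with $B_0=I$ provides a matrix $U$ with $S\preceq U\preceq24e(I+S)$.

*Step II.* Define

$$F_0=24,\qquad F_{i+1}=72\cdot2^iF_i,\qquad\lambda_i=e^{-2^i}/(2F_i).$$

With $i_*$ as before, we construct $\theta^{(0)}\le\dots\le\theta^{(i_*)}\le\theta$ such that

$$S\preceq U_i:=F_i\big(\lambda_iI+S(\theta^{(i)})\big). \tag{2.6}$$

For $i=0$, use Lemma 2.2 with the matrix $U$ of Step I, $B=\lambda_0I$, $\Lambda=24e/\lambda_0$ and $\mu=\infty$.

Suppose that (2.6) holds. Consider the span of the eigenvectors of $S$ with eigenvalues at least $e^{-2^i}$. On this subspace $F_i\lambda_iI\preceq S/2$, and hence $S\preceq2F_iS(\theta^{(i)})$ as quadratic forms. Therefore

$$\operatorname{ind}\big(S-2F_iS(\theta^{(i)})\big)\le T2^{-i}. \tag{2.7}$$

We may thus apply Lemma 2.2 with

$$B=2F_i\big(\lambda_{i+1}I+S(\theta^{(i)})\big),\qquad U=U_i,\qquad\Lambda=\frac{\lambda_i}{\lambda_{i+1}}=72\cdot2^ie^{2^i},\qquad\mu=T2^{-i}.$$

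It yields $\theta'\le\theta$ with $S\preceq24\cdot2^i(B+S(\theta'))$. Then $\theta^{(i+1)}=\theta^{(i)}\vee\theta'$ satisfies (2.6) at $i+1$. The number of choices is again controlled by (2.5).

Put $\theta^-=\theta^{(i_*)}$. At $i=i_*$ the index in (2.7) is zero, so $S(\theta^-)\succ0$. By monotonicity,

$$\operatorname{ind}\big(S-2F_iS(\theta^-)\big)\le T2^{-i}\qquad\text{for all }i\ge0. \tag{2.8}$$

*Step III.* Since $\log F_i\le C(i+1)^2$, there is an absolute integer $i_0$ with $2F_i\le e^{2^{i+i_0}}$ for all $i$. The hypothesis of Lemma 2.3 now holds with $B_0=48S(\theta^-)$ and with $2^{i_0}T$ in place of $T$. To check it at $i\ge i_0$, use (2.8) at $i-i_0$. For $i<i_0$, use (2.8) at zero.

We obtain $\theta'\le\theta$ with $S\preceq24e\{48S(\theta^-)+S(\theta')\}$. The matrix $B=S(\theta^-\vee\theta')$ satisfies $B\preceq S\preceq CB$. Q.E.D.

**2.3. The main theorem.** The true covariance in the following statement need not belong to the model.

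**Theorem 2.5 (Likelihood Ratio Theorem).** *Let $y\sim N(0,\Sigma_*)$ with $\Sigma_*\succ0$, and let $K_1,\dots,K_k$ be any positive semidefinite matrices. Put*

$$W=\sup\Big\{\ell(S(\theta))+\tfrac14D(\Sigma_*,S(\theta)):\ \theta\ge0,\ S(\theta)\succ0\Big\}.$$

*Then $E\,e^{W/4}\le e^{C_0k}$ for an absolute constant $C_0$. In particular, $EW\le4C_0k$ and*

$$P\Big\{\sup_\theta\ell(S(\theta))>4C_0k+4x\Big\}\le P\{W>4C_0k+4x\}\le e^{-x},\qquad x\ge0.$$

*Proof.* By a congruence we may assume $\Sigma_*=I$. Write $D(R)=D(I,R)$. Divide the model into the shell $\{D\le t\}$ with $t=k$, and the shells $\{t/2<D\le t\}$ with $t=2k,4k,\dots$. Fix one shell. Lemma 2.4 covers it by at most $\exp(C\sqrt{kt})$ cells, each consisting of the matrices $R$ in the shell with $B\preceq R\preceq CB$.

For $B\succ0$, define a norm on the span of the $K_j$ by

$$\|M\|_B=\max\big\{\|B^{-1/2}MB^{-1/2}\|_{op},\ t^{-1/2}\|B^{-1/2}MB^{-1/2}\|_{HS}\big\},$$

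where the subscripts denote the operator and Hilbert–Schmidt norms.

Let $R,R'$ lie in the cell of $B$. The eigenvalues $r_i$ of $R'^{-1}R$ lie in $[1/C,C]$, and $D(R,R')\le4t$ by the triangle inequality. Hence $\sum_i(r_i-1)^2\le Ct$, and $\|R-R'\|_B\le C$.

Put $\delta=1/16$. The span has dimension at most $k$, so a volume comparison covers the cell by $C^k$ balls of radius $\delta$ with centers in the cell.

Fix such a ball, with center $R'$. For $R$ in the ball, put

$$M=R'^{-1/2}(R-R')R'^{-1/2},\qquad w=R'^{-1/2}y.$$

Since $R'\succeq B$, the matrix $M$ lies in the symmetric convex body

$$\mathscr M=\big\{M\in\operatorname{span}(R'^{-1/2}K_jR'^{-1/2}):\ \|M\|_{op}\le\delta,\ \|M\|_{HS}^2\le\delta^2t\big\}.$$

The inequalities $1-(1+x)^{-1}\le x$ and $\log(1+x)\ge x-x^2$, valid for $|x|\le\delta$, give

$$\ell(R)-\ell(R')\le w^TMw-\operatorname{tr}M+\delta^2t. \tag{2.9}$$

A Gaussian integral gives $E\,e^{\ell(R')/4}=e^{-D(R')/2}$. Let $\tilde E$ denote expectation under the law tilted by $e^{\ell(R')/4}$. Under this law,

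$$w\sim N(0,\Gamma),\qquad\Gamma=2(I+R')^{-1}\preceq2I.$$

Since $\tanh^2x\le2\log\cosh x$, we have $\|\Gamma-I\|_{HS}^2\le2D(R')\le2t$. Thus

$$\operatorname{tr}\{M(\Gamma-I)\}\le\sqrt2\,\delta t,\qquad M\in\mathscr M. \tag{2.10}$$

The body $\mathscr M$ has a $1/2$-net, in its own norm, of at most $5^k$ points. The supremum over $\mathscr M$ of the linear function $\xi(M)=w^TMw-\operatorname{tr}(M\Gamma)$ is at most twice its maximum over the net.

For a standard normal $g$ and $|\lambda|\le1/4$, we have $Ee^{\lambda(g^2-1)}\le e^{2\lambda^2}$. Applying this to the eigenvalues of $\Gamma^{1/2}M\Gamma^{1/2}/2$ gives $\tilde Ee^{\xi(M)/2}\le e^{2\delta^2t}$. Together with (2.9) and (2.10), this yields

$$E\exp\Big\{\tfrac14\sup_{\rm ball}\ell\Big\}\le5^k\exp\Big\{-\frac{D(R')}2+2\delta^2t+\frac{\delta^2t+\sqrt2\,\delta t}4\Big\}\le5^ke^{-D(R')/2+t/16}.$$

The term $D/4$ in $W$ contributes a further factor of at most $e^{t/16}$. The shell $t=k$ therefore contributes at most $e^{Ck}$ to $Ee^{W/4}$. In every other shell $D(R')>t/2$, so its contribution is at most

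$$\exp\{Ck+C\sqrt{kt}-t/8\}\le\exp\{Ck-t/16\}.$$

Summation over $t=2k,4k,\dots$ proves the exponential bound. The remaining assertions follow from the inequalities of Jensen and Markov. Q.E.D.

The passage from entropy and Hellinger affinities to likelihood ratios is classical; see Wong and Shen (1995). The new ingredient is Lemma 2.4, whose bound involves neither the size nor the spectra of the matrices.

Earlier results on these likelihoods are more precise but narrower in scope. Self and Liang (1987) give limiting laws on the boundary, and Jiang (1996) gives the asymptotic theory of REML. Crainiceanu and Ruppert (2004) find exact null distributions when there is one random component. The finite-sample Wilks theorem of Spokoiny (2012) assumes regularity and identifiability. Dicker and Erdogdu (2017) obtain concentration bounds for two components that depend on the spectrum of the design. Ekvall and Bottai (2025) obtain uniform approximations for the score statistic. Theorem 2.5 concerns the global maximum of the likelihood and holds for every choice of components.

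## 3. THE EMPIRICAL BLUP AND THE ORACLE

Return to (1.1) and (1.2), with $\sigma$ known. Let the columns of $H$ be an orthonormal basis for the orthogonal complement of $A\phi_1,\dots,A\phi_p$. The error contrasts are

$$y=H^TY\sim N(0,\Sigma_*),\qquad\Sigma_*=\sigma^2I+H^T\operatorname{Cov}(AZ)H.$$

Let $K_j$ be the covariance of $H^TAZ$ when $Z$ has kernel $\mathscr W_j$, and put $\Sigma_\theta=\sigma^2I+S(\theta)$.

A REML estimate $\hat\theta$ is a measurable global maximizer of $\ell(\Sigma_\theta)$ over $\theta\ge0$. The maximum is attained because $\log\det\Sigma_\theta\to\infty$ as $\|S(\theta)\|_{op}\to\infty$.

The predictor of the signal at parameter $\theta$, and the BLUP under the true covariance, are

$$A\hat f_\theta=Y-\sigma^2H\Sigma_\theta^{-1}y,\qquad A\hat f_{BLUP}=Y-\sigma^2H\Sigma_*^{-1}y. \tag{3.1}$$

The error of the BLUP equals $\sigma\varepsilon-E(\sigma\varepsilon\mid y)$, which is independent of $y$. Its risk is $r_*=n\sigma^2-\sigma^4\operatorname{tr}\Sigma_*^{-1}$. Independence also gives the decomposition used by Kackar and Harville (1984): for any function $\hat\theta$ of $y$,

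$$E\|A\hat f_{\hat\theta}-Af\|^2=r_*+\sigma^4E\|(\Sigma_{\hat\theta}^{-1}-\Sigma_*^{-1})y\|^2. \tag{3.2}$$

The next lemma bounds the last term through the likelihood at the midpoint of two covariances.

**Lemma 3.1.** *Let $W$ be as in Theorem 2.5 for a cone containing both $\Sigma$ and $\Sigma_*$. If $\Sigma\succeq\tau I$ and $\Sigma_*\succeq\tau I$ with $\tau>0$, then*

$$\tau\|(\Sigma^{-1}-\Sigma_*^{-1})y\|^2\le20W-18\ell(\Sigma).$$

*Proof.* Put $z=\Sigma_*^{-1/2}y$, $R=\Sigma_*^{-1/2}\Sigma\Sigma_*^{-1/2}$ and

$$q=z^T(I-R)^2R^{-1}(I+R)^{-1}z.$$

We have

$$\tau I\preceq2(\Sigma^{-1}+\Sigma_*^{-1})^{-1}=2\Sigma_*^{1/2}R(I+R)^{-1}\Sigma_*^{1/2}.$$

The left side of the claimed inequality is therefore at most $2q$. Diagonalizing $R$ verifies the identity

$$q=2\ell\Big(\frac{\Sigma+\Sigma_*}2\Big)-\ell(\Sigma)+2D(\Sigma_*,\Sigma).$$

The midpoint lies in the cone, so the first term is at most $2W$. Also $D(\Sigma_*,\Sigma)\le4\{W-\ell(\Sigma)\}$. Hence $q\le10W-9\ell(\Sigma)$. Q.E.D.

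**Theorem 3.2.** *Assume the Gaussian model (1.1) and (1.2), with $\sigma$ known and with an arbitrary true covariance for $Z$. Let $\hat\theta$ be a REML estimate in the working model (1.3). Then*

$$E\|A\hat f_{\hat\theta}-Af\|^2\le r_*+Ck\sigma^2+36\sigma^2\inf_{\theta\ge0}\mathrm{KL}(\Sigma_*,\Sigma_\theta).$$

*If (1.3) is correct, the last term vanishes. In that case, for each $x\ge0$ and with probability at least $1-e^{-x}$,*

$$\|A\hat f_\theta-A\hat f_{BLUP}\|^2\le C\sigma^2(k+x)$$

*simultaneously for all $\theta$ whose restricted likelihood is at least that of the true parameter.*

*Proof.* Take the cone generated by the $k+2$ matrices $I,\Sigma_*,K_1,\dots,K_k$. Apply Lemma 3.1 with $\tau=\sigma^2$. For every fixed $\theta$,

$$\|A\hat f_{\hat\theta}-A\hat f_{BLUP}\|^2\le\sigma^2\{20W-18\ell(\Sigma_{\hat\theta})\}\le\sigma^2\{20W-18\ell(\Sigma_\theta)\}.$$

Take expectations and use (3.2) and Theorem 2.5.

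For the second assertion, the parameters in question satisfy $\ell(\Sigma_\theta)\ge0$. The squared distance is then at most $20\sigma^2W$, and the tail bound for $W$ applies. Q.E.D.

*Remark 1 (Sharpness).* Take $n=k$, $\sigma=1$, no fixed effects, and $K_j=e_je_j^T$. Let the $\theta_j$ be independent and uniform on $\{0,1\}$. The BLUP has coordinates $\theta_jY_j/2$. The average excess risk of any predictor is thus at least

$$\frac k4\,E\{Y_1^2\operatorname{Var}(\theta_1\mid Y_1)\}=ck.$$

The order $k\sigma^2$ in (1.4) therefore cannot be improved uniformly over designs.

*Remark 2 (Related oracle bounds).* Constant excess risk in the balanced one-way model goes back to the James–Stein rule; see Efron and Morris (1973). For ordered smoothers, Kneip (1994) proved a dimension-free oracle inequality, and Bellec and Yang (2020) obtained excess risk $C\sigma^2$ by aggregation. Those two results hold for deterministic signals, and in this respect they are stronger than Theorem 3.2. Their ordering assumption generally fails for (1.3) once $k\ge2$.

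*Remark 3 (The target).* No bound of this generality can hold for $f$ itself. Let $Y=b_1+b_2+\sigma\varepsilon$, where the variances of $(b_1,b_2)$ are either $(M,0)$ or $(0,M)$. The two laws of $Y$ coincide. The BLUP of $b_1$ has risk at most $\sigma^2$ in both cases, while any single predictor has risk at least $cM$ in one of them for large $M$.

## 4. THE PENALIZED EMPIRICAL BLUP

When $k$ is large, one may wish to pay only for the components that matter. Let $|\theta|_0$ be the number of nonzero coordinates of $\theta$. Put $\operatorname{pen}(s)=s\log(ek/s)$, with $\operatorname{pen}(0)=0$. In the manner of Barron, Birgé and Massart (1999), let $\tilde\theta$ minimize

$$y^T\Sigma_\theta^{-1}y+\log\det\Sigma_\theta+\kappa\operatorname{pen}(|\theta|_0),\qquad\theta\ge0.$$

**Theorem 4.1.** *There is an absolute constant $\kappa$ such that, under the assumptions of Theorem 3.2,*

$$E\|A\hat f_{\tilde\theta}-Af\|^2\le r_*+C\sigma^2\inf_{\theta\ge0}\big\{1+\mathrm{KL}(\Sigma_*,\Sigma_\theta)+\operatorname{pen}(|\theta|_0)\big\}.$$

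*Proof.* Let $W_J$ correspond to the cone generated by $I$, $\Sigma_*$ and the $K_j$ with $j\in J$. Put $C_1=4(C_0+2)$ and

$$W^*=\max_J\{W_J-C_1\operatorname{pen}(|J|)\}.$$

Since $\binom ks\le e^{\operatorname{pen}(s)}$ and $s\le\operatorname{pen}(s)$, Theorem 2.5 gives $Ee^{W^*/4}\le e^{2C_0}\sum_{s\ge0}e^{-s}$. Hence $EW^*\le C$.

Take $\kappa=2C_1$. By Lemma 3.1, with $J$ the support of $\tilde\theta$,

$$\sigma^2\|(\Sigma_{\tilde\theta}^{-1}-\Sigma_*^{-1})y\|^2\le20W^*+18\{\kappa\operatorname{pen}(|\tilde\theta|_0)-\ell(\Sigma_{\tilde\theta})\}.$$

The expression in braces can only increase when $\tilde\theta$ is replaced by a fixed $\theta$. Take expectations and use (3.2). Q.E.D.

**Corollary 4.2.** *If in addition (1.3) is correct, then for every true $\theta$, sparse or not,*

$$E\|A\hat f_{\tilde\theta}-Af\|^2\le C\log(ek)\,(r_*+\sigma^2).$$

*Proof.* Rescale so that $\sigma=1$. Put $V=S(\theta)$ and $d=\operatorname{tr}\{V(I+V)^{-1}\}\le r_*$. Let $P$ be the spectral projection of $V$ for the eigenvalues exceeding one, and let $m$ be its rank. Then $m\le2d$ and $\operatorname{tr}(P^\perp V)\le2d$.

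We use the following theorem of de Carli Silva, Harvey and Sato (2016). For positive semidefinite matrices $B_j$ of size $m+1$, there are weights $w_j\ge0$, at most $C(m+1)$ of them nonzero, such that $\sum B_j\preceq\sum w_jB_j\preceq2\sum B_j$.

Apply it to the block diagonal matrices with blocks $\theta_jPK_jP$, acting on the range of $P$, and $\theta_j\operatorname{tr}(P^\perp K_j)$. The matrix $V'=\sum w_j\theta_jK_j$ then satisfies

$$PVP\preceq PV'P\preceq2PVP,\qquad\operatorname{tr}(P^\perp V')\le4d.$$

Fischer's determinant inequality gives

$$\log\det(I+V')-\log\det(I+V)\le m\log2+4d\le6d.$$

Furthermore,

$$V\preceq2V'+2P^\perp V'P^\perp+P^\perp VP^\perp,\qquad\operatorname{tr}\{V'(I+V')^{-1}\}\le m+\operatorname{tr}(P^\perp V')\le6d.$$

Hence $\operatorname{tr}\{(I+V')^{-1}V\}\le22d$. Since $(I+V')^{-1}\preceq I$, we obtain $\mathrm{KL}(I+V,I+V')\le14d$. Insert the parameter $(w_j\theta_j)$, which has at most $C(1+d)$ nonzero coordinates, in Theorem 4.1. Q.E.D.

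## 5. GENERALIZATION TO UNKNOWN ERROR VARIANCE

Theorem 2.5 already covers unknown $\sigma^2$, since $I$ is one more generator. For prediction a condition is needed, because the error may be confounded with a random effect.

Let $\nu$ be the dimension of the common null space of $K_1,\dots,K_k$. This is the number of residual degrees of freedom. For estimates $\hat\sigma^2>0$ and $\hat\theta\ge0$, put

$$\hat\Sigma=\hat\sigma^2I+S(\hat\theta),\qquad A\hat f=Y-\hat\sigma^2H\hat\Sigma^{-1}y.$$

**Theorem 5.1.** *Assume the Gaussian model (1.1)–(1.3), and let $x\ge0$ satisfy $k+x\le c\nu$. With probability at least $1-2e^{-x}$, every pair $(\hat\sigma^2,\hat\theta)$ whose restricted likelihood is at least that of the true pair satisfies*

$$\|A\hat f-A\hat f_{BLUP}\|^2\le C\sigma^2(k+x)\,n/\nu.$$

*Proof.* Use the cone from the proof of Theorem 3.2. By Theorem 2.5 and the chi-square tail bound, with the stated probability,

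$$W\le C(k+x),\qquad y^T\Sigma_*^{-1}y\le2n+3x\le Cn.$$

Since $\ell(\hat\Sigma)\ge0$, we have $D(\Sigma_*,\hat\Sigma)\le4W$. The ratio $\rho=\hat\sigma^2/\sigma^2$ is an eigenvalue of $\Sigma_*^{-1}\hat\Sigma$ with multiplicity at least $\nu$. Thus $\nu\log\cosh(\frac12\log\rho)\le C(k+x)$. For small enough $c$, this implies

$$\tfrac12\le\rho\le2,\qquad(\rho-1)^2\le C(k+x)/\nu.$$

Now write

$$\hat\sigma^2\hat\Sigma^{-1}y-\sigma^2\Sigma_*^{-1}y=\rho\sigma^2(\hat\Sigma^{-1}-\Sigma_*^{-1})y+(\rho-1)\sigma^2\Sigma_*^{-1}y.$$

By Lemma 3.1 with $\tau=\sigma^2/2$, the squared norm of the first term is at most $C\sigma^2(k+x)$. That of the second is at most $(\rho-1)^2\sigma^2y^T\Sigma_*^{-1}y\le C\sigma^2(k+x)n/\nu$. Q.E.D.

## 6. EXAMPLES AND DISCUSSION

**Example 1 (Unbalanced classifications).** Let

$$Y=X\beta+\sum_{j=1}^kZ_j\gamma_j+\sigma\varepsilon,$$

with independent $\gamma_j\sim N(0,\theta_jI)$ and known $\sigma$. Bound (1.4) holds for all matrices $X$ and $Z_j$. The factors may be crossed, cells may be empty, and a factor may have only one or two levels.

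**Example 2 (Wavelet deconvolution).** Let $(Af)_i=\int K(t_i-t)f(t)\,dt$, and let $Z$ be a finite wavelet sum with independent Gaussian coefficients. This is the setting in which Huang and Lu (2001, Example 3) suggest plug-in estimation and leave its analysis aside.

If each of $k$ resolution levels has its own variance, (1.4) applies. If every coefficient has its own variance, Corollary 4.2 gives the oracle risk for $Af$, plus $\sigma^2$, within a logarithmic factor. Neither statement restricts the design points or the zeros of the Fourier transform of $K$.

For orthonormal coordinates $y_j$ with one variance each, the unpenalized empirical BLUP reduces to $(1-\sigma^2/y_j^2)_+y_j$. This is the form of the shrinkage rule in their Example 2.

**Example 3 (Failure for an unstructured covariance).** Take $\sigma=1$ and no fixed effects. Observe the bivariate vectors

$$Y_0=\sqrt T\,b_0+\varepsilon_0,\qquad Y_i=b_i+\varepsilon_i,\quad i=1,\dots,N,$$

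where the $b_i$ are independent $N(0,\Psi)$ and $\Psi$ ranges over all positive semidefinite $2\times2$ matrices. Let the true $\Psi$ be $I$, and let $T=e^{6N}$.

The estimate $\hat\Psi$ minimizes

$$L(\Psi)=\log\det(I+T\Psi)+Y_0^T(I+T\Psi)^{-1}Y_0+N\log\det(I+\Psi)+\sum_{i=1}^NY_i^T(I+\Psi)^{-1}Y_i.$$

If both eigenvalues of $\Psi$ are at least $1/3$, then $L(\Psi)\ge12N-2\log3$. On the other hand, at $\Psi_1=Y_0Y_0^T/\|Y_0\|^2$,

$$L(\Psi_1)\le\log(1+T)+\frac{\|Y_0\|^2}{1+T}+N\log2+\sum_{i=1}^N\|Y_i\|^2=(10+\log2)N+o_P(N).$$

With probability tending to one, therefore, the likelihood ratio statistic $L(I)-L(\hat\Psi)$ exceeds $N$, and $\hat\Psi$ has a unit eigenvector $v$ with eigenvalue below $1/3$. On this event,

$$\sum_{i=1}^N\big\|\{(I+\hat\Psi)^{-1}-\tfrac12I\}Y_i\big\|^2\ge\frac1{16}\sum_{i=1}^N(v^TY_i)^2\ge\Big(\frac18-o_P(1)\Big)N,$$

because $N^{-1}\sum_{i\ge1}Y_iY_i^T\to2I$ in probability.

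The oracle risk is at most $N+2$. By (3.2), the ratio of the risk of the empirical BLUP to the oracle risk has lower limit at least $9/8$, although there are only three parameters. If $\Psi$ is instead restricted to be diagonal, Theorem 3.2 bounds the excess risk by a constant for the same design and the same truth.

Singular estimates of unstructured covariance matrices are familiar in practice (Chung et al., 2015). Example 3 shows that they can have an unbounded cost in prediction. The cone of all covariance matrices has a continuum of extreme rays, so one of them can be aligned with a single precise observation. For a cone with $k$ generators, Theorem 2.5 limits the gain from all such alignments to order $k$.

Three limitations remain. Normality is assumed, whereas the Gauss–Markov theorem needs only second moments. The bounds do not cover arbitrary local maxima of the likelihood. Finally, the constants produced by the proofs are large, and they have not been optimized.

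## REFERENCES

1. H. Avron and C. Boutsidis, Faster subset selection for matrices and applications, *SIAM J. Matrix Anal. Appl.* **34** (2013), 1464–1499.
2. A. Barron, L. Birgé, and P. Massart, Risk bounds for model selection via penalization, *Probab. Theory Related Fields* **113** (1999), 301–413.
3. J. Batson, D. A. Spielman, and N. Srivastava, Twice-Ramanujan sparsifiers, *SIAM J. Comput.* **41** (2012), 1704–1721.
4. P. C. Bellec and D. Yang, The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers, *in* "Proc. 37th International Conference on Machine Learning," 2020; arXiv:1905.12517.
5. Y. Chung, A. Gelman, S. Rabe-Hesketh, J. Liu, and V. Dorie, Weakly informative prior for point estimation of covariance matrices in hierarchical models, *J. Educ. Behav. Statist.* **40** (2015), 136–157.
6. C. M. Crainiceanu and D. Ruppert, Likelihood ratio tests in linear mixed models with one variance component, *J. Roy. Statist. Soc. Ser. B* **66** (2004), 165–185.
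7. K. Das, J. Jiang, and J. N. K. Rao, Mean squared error of empirical predictor, *Ann. Statist.* **32** (2004), 818–840.
8. M. K. de Carli Silva, N. J. A. Harvey, and C. M. Sato, Sparse sums of positive semidefinite matrices, *ACM Trans. Algorithms* **12** (2016), Article 9.
9. L. H. Dicker and M. A. Erdogdu, Flexible results for quadratic forms with applications to variance components estimation, *Ann. Statist.* **45** (2017), 386–414.
10. B. Efron and C. Morris, Stein's estimation rule and its competitors: an empirical Bayes approach, *J. Amer. Statist. Assoc.* **68** (1973), 117–130.
11. K. O. Ekvall and M. Bottai, Uniform inference in linear mixed models, arXiv:2507.19633, 2025.
12. S.-Y. Huang and H. H.-S. Lu, Extended Gauss–Markov theorem for nonparametric mixed-effects models, *J. Multivariate Anal.* **76** (2001), 249–266.
13. J. Jiang, REML estimation: asymptotic behavior and related topics, *Ann. Statist.* **24** (1996), 255–286.
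14. R. N. Kackar and D. A. Harville, Approximations for standard errors of estimators of fixed and random effects in mixed linear models, *J. Amer. Statist. Assoc.* **79** (1984), 853–862.
15. F. Kelly, Charging and rate control for elastic traffic, *European Trans. Telecomm.* **8** (1997), 33–37.
16. A. Kneip, Ordered linear smoothers, *Ann. Statist.* **22** (1994), 835–866.
17. N. G. N. Prasad and J. N. K. Rao, The estimation of the mean squared error of small-area estimators, *J. Amer. Statist. Assoc.* **85** (1990), 163–171.
18. S. G. Self and K.-Y. Liang, Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions, *J. Amer. Statist. Assoc.* **82** (1987), 605–610.
19. V. Spokoiny, Parametric estimation. Finite sample theory, *Ann. Statist.* **40** (2012), 2877–2909.
20. S. Sra, Positive definite matrices and the S-divergence, *Proc. Amer. Math. Soc.* **144** (2016), 2787–2797.
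21. W. H. Wong and X. Shen, Probability inequalities for likelihood ratios and convergence rates of sieve MLEs, *Ann. Statist.* **23** (1995), 339–362.
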